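# The Price of Finding a High-Rewarding Subspace in Cooperative Meta-Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

One approach to meta-exploration assumes that related cooperative tasks share a small high-rewarding set of joint state-action pairs, and tries to recover it from training tasks. We determine how well this can be done in polynomial time. Consider fully observed tabular games with $N$ joint state-action pairs, horizon $H\ge2$, and random transitions at only $k$ known steps. Suppose that an unknown set of $m$ pairs contains an optimal policy for every task. Given training tasks as tables, our algorithm runs in time $\mathrm{poly}(N,1/\epsilon)$ and finds $(2m/\epsilon)^{O(k+\log H)}$ pairs that contain an optimal policy for a new task with probability at least $1-\epsilon$. The number of test episodes is then independent of $N$.

Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor. For every fixed $H$ and $k$, no polynomial-time learner can guarantee a set of $O((m\log N)^{(k+\log H)/12})$ pairs. In particular, size $\mathrm{poly}(m,H,\log N)$ is unattainable even in deterministic games. Under the same hypothesis and for $k\ge\log H$, the exponent of the episode bound is optimal up to a constant factor among all polynomial-time meta-learners.

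## 1 Introduction

A team that learns from sparse rewards must first discover behavior that is rewarded. The number of joint actions grows exponentially with the size of the team, so searching from scratch in every task quickly becomes too expensive.

Meta-exploration moves this search into a training stage. In MESA, Zhang et al. [1] pool the high-rewarding state-action pairs found in training tasks and train exploration policies to cover the resulting subspace. The method performs well on climb games and on continuous control tasks. Its meta-testing guarantee bounds the chance that a test goal is far from all collected goals. It does not show that a small shared subspace can be found whenever one exists.

Finding one is difficult because each task may have many optimal policies, of which only a few are useful in other tasks. Choices at different steps are also coupled, since a pair is useful only if the subspace contains a way to reach it and a way to continue. Exhaustive search over all sets of $m$ pairs resolves both difficulties, but it takes time $N^{\Theta(m)}$.

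How small a subspace can a polynomial-time learner find? For fully observed tabular games with $k$ random steps, the best exponent of $m$ is $\Theta(k+\log H)$, assuming the randomized Exponential Time Hypothesis (rETH) for the lower bound.

The upper bound (Theorem 5.1) comes from learning short lists of midpoints at every time scale. It takes the training tasks as tables. Subject to the existence of the subspace, rewards and transitions may vary arbitrarily between tasks, and optimal policies need not be unique. In deterministic games it gives a number of test episodes that is quasi-polynomial in $m/\epsilon$, however large the joint space is (Theorem 5.2).

The lower bound (Theorem 4.1) holds for every fixed $H$ and $k$. It shows that the logarithm in the exponent belongs to the problem: each doubling of the horizon costs another polynomial factor in $m$. This theorem concerns learners that output a subspace. The dependence on $k$ also holds for the test episodes of arbitrary polynomial-time meta-learners (Theorem 4.2).

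## 2 Related Work

Azizi et al. [2] study bandit tasks that share a few optimal arms. This is the one-step case, where identification is a hitting set problem and greedy selection works. Zhou et al. [3] collect optimal actions from sampled bandits, and Zhou and Mannor [4] do so at every state of an MDP. Their guarantees assume a sub-Gaussian process model of the values. Ye et al. [5] obtain test regret that does not depend on the state-action space, but does depend on the number of tasks needed to carry most of the task distribution. That number can be exponential in $H$ when $m=O(H)$ and $k=0$. In that regime our episode bound is $H^{O(\log H)}$ at constant accuracy.

Finding a smallest subspace is related to minimum monotone satisfying assignment [6, 7] and to minimal witnessing subsystems of MDPs [8]. To our knowledge, the exponent studied here has not been determined in that literature.

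Our algorithm combines greedy coverage [9] with Savitch's midpoint recursion [10]. Midpoint recursion also underlies the recursive greedy algorithm [11] and sub-goal trees [12].

Our lower bound starts from the random local assignments that Dinur and Manurangsi [13] use for two-prover games. The halving of the horizon is in the spirit of Karchmer and Wigderson [14]. The main new step is Lemma A.2, which obtains a fixed polynomial gain from a family of assignments of *any* polynomial size. This lets the gains multiply across time scales. Its proof uses entropy increments along a random walk, as in [15], to find a structure resembling the rainbow clique subdivisions of [16].

## 3 Preliminaries

**Cooperative Games.** The state space $\mathcal S$ is divided into $H\ge2$ layers, and the first layer is $\{s_1\}$. There are $n$ agents with joint action space $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. All agents observe the state and the common reward. We write $N=|\mathcal S||\mathcal A|$, and $\log$ is to base 2.

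A task $\tau$ specifies the transitions from each layer to the next and a nonnegative reward function. Rewards total at most 1 on every trajectory. A known set of $k$ of the $H-1$ transition steps may be *random*. All other steps are deterministic in each task, although they may differ between tasks. A pair $(s,a)$ is *optimal in $\tau$* if $Q^*_\tau(s,a)=V^*_\tau(s)$.

**High-Rewarding Subspaces.** A set $M\subseteq\mathcal S\times\mathcal A$ *supports* $\tau$ if some optimal deterministic policy for $\tau$ uses only pairs of $M$ with probability 1. A task distribution is *$m$-structured* if one set of at most $m\le N$ pairs supports all its tasks. This implies $H\le m$.

**Learning to Explore.** A *meta-learner* is given $m$ and $\epsilon\in(0,1)$ and draws independent training tasks. It receives each as a table with rational entries of $\mathrm{poly}(N)$ bits. It then plays some episodes in a fresh test task $\tau$ and returns a policy $\pi$. Its *suboptimality* is $\mathbb E[V^*_\tau(s_1)-V^\pi_\tau(s_1)]$.

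A *subspace learner* instead outputs, from the training tasks alone, a set $\widehat M$ with
$$\Pr[\widehat M\text{ supports }\tau]\ge1-\epsilon .$$
The probability is over both training and $\tau$. Learners may be randomized. Polynomial time means polynomial in $N$ and $1/\epsilon$, which allows reading a training task.

**Complexity Assumption.** By the sparsification lemma [17], rETH implies that no bounded-error randomized algorithm decides 3-SAT with $\nu$ clauses in time $2^{o(\nu)}$. We also use Dinur's near-linear PCP theorem in its bounded-degree form.

**Theorem 3.1** (Dinur [18]). *There are constants $b_0,\gamma,\Delta>0$, a finite alphabet $\Gamma$, and a polynomial-time map with the following properties. For large $\nu$, it sends a 3-CNF formula with $\nu$ clauses to a constraint system on $q$ variables over $\Gamma$, where $\nu\le q\le\nu(\log\nu)^{b_0}$. Each constraint involves one or two variables, and each variable occurs in at most $\Delta$ constraints. If the formula is satisfiable, so is the system. Otherwise every assignment violates at least $\gamma q$ constraints.*

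## 4 A Motivating Example: Relay Game

Fix a constraint system on $q$ variables. A *relay game* has $h\le H-1$ stages, each with its own set of $q$ *cues*. Every cue $c$ has a domain $D_c$ of at most $n$ variables. A *label* is a pair $(c,y)$, where $y\in\Gamma^{D_c}$ satisfies all constraints contained in $D_c$. Two partial assignments are *compatible* if they agree on their common variables.

The first transition reveals a cue $c_1$. At stage $i$, which is layer $i+1$, the state consists of the current cue $c_i$ and the previous label, if there is one. Agent $j$ chooses a symbol for the $j$-th variable of $D_{c_i}$, and surplus agents are ignored. This produces an assignment $y_i$.

The move is legal if $(c_i,y_i)$ is a label and $y_i$ is compatible with $y_{i-1}$. A legal move reveals the next cue, or pays reward 1 at stage $h$. All other rewards are zero. After an illegal move or after stage $h$, the game passes through one idle state per layer.

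There are two variants.

- In the **deterministic variant**, a task is a uniformly chosen sequence $(c_1,\dots,c_h)$. No step is random.
- In the **random variant**, there is one task, and each cue is drawn uniformly when it is revealed. There are $h$ random steps.

Suppose the system has a satisfying assignment $\sigma$. Answering every cue $c$ with $\sigma|_{D_c}$ earns reward 1 and uses at most $q^2$ pairs per layer. Both variants are then $Hq^2$-structured.

### 4.1 Exploration Challenge

A learner that cannot find $\sigma$ must make its answer to one cue depend on other cues. Every such dependence enlarges the subspace, and the following theorem shows that many are needed.

**Theorem 4.1** (subspace size). *Assume rETH. Fix $H\ge2$, $0\le k<H$ and a constant $C$. No polynomial-time subspace learner with $\epsilon=1/2$ outputs at most*
$$C\,(m\log N)^{(k+\log H)/12}$$
*pairs on every $m$-structured distribution with horizon $H$ and $k$ random steps.*

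The degree of the polynomial running time may depend on $H$ and $k$. Taking $k=0$ and $H$ large excludes every size bound of the form $\mathrm{poly}(m,H,\log N)$.

The intuition is as follows. Suppose the system is far from satisfiable and the team uses polynomially many labels. Consider two adjacent blocks of stages. Within each block, some variables belong to every domain, so their values never change. We prove that these values, in one of the two blocks, predict a cue of the other block up to $\sqrt q$ possibilities. Every label in the first block contains this prediction. We then split that block and repeat. After about $\log H$ splits, a single label predicts about $\log H$ independent cues, which requires many labels. The proof is in Appendices A.1–A.3.

In the random variant future cues cannot be predicted, so the last label has to carry information about every past cue. Adding secret passwords turns this into a bound on episodes.

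**Theorem 4.2** (test episodes). *Assume rETH. Fix $1\le k<H$ and a constant $C$. No polynomial-time meta-learner attains suboptimality at most $1/2$ with at most $C(m\log N)^{k/8}$ test episodes on every $m$-structured distribution with horizon $H$ and $k$ random steps.*

### 4.2 Structured Exploration

The obstacle is computational. The standard Occam argument [19] shows that few training tasks determine a good subspace.

**Theorem 4.3** (exhaustive search). *For every $m$-structured distribution, $\lceil\frac2\epsilon(m\ln N+\ln\frac2\epsilon)\rceil$ training tasks suffice for a subspace learner with unrestricted running time to output at most $m$ pairs.*

Pooling rewarding pairs is not a substitute for this search. Consider one-step games with one optimal joint action common to all tasks, and $\sqrt N$ further optimal actions chosen at random in each task. Here $m=1$. Keeping all optimal actions gives at least $\sqrt N$ pairs. Keeping one random optimal action from each of $B$ tasks succeeds with probability $O(B/\sqrt N)$.

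Comparing candidates across tasks does find the common action. The next section makes this comparison at every time scale.

## 5 Method

### 5.1 Meta-Training

The random steps cut the layers into $k+1$ *segments* with deterministic transitions inside each. We bisect every segment recursively. An interval of layers $[i,j]$ with $j-i\ge2$ is split into two intervals that share the middle layer $\lfloor(i+j)/2\rfloor$. Set
$$\ell=\lceil12m^3/\epsilon\rceil,\qquad b=\lceil4\ell\ln(6HN^{2\ell+4}/\epsilon)\rceil .$$

The learner works with *goals*. Except for the primitive goals below, each goal has a set of *options*, and the learner stores a list of $\ell$ of them. Such a goal *holds* in a task if some listed option *works* in that task.

**Linking two pairs.** For every interval $[i,j]$ of a bisection, and all pairs $x$ in layer $i$ and $x'$ in layer $j$, there is a goal $\mathrm{Link}(x,x')$.

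- If $j=i$, it is primitive and holds when $x=x'$ and this pair is optimal.
- If $j=i+1$, it is primitive and holds when both pairs are optimal and $x$ leads to the state of $x'$.
- Otherwise its options are the pairs $w$ in the middle layer. Option $w$ works when $\mathrm{Link}(x,w)$ and $\mathrm{Link}(w,x')$ both hold.

**Crossing a random step.** Let $x'$ be a pair just before a random step. A state $s'$ is a *narrow successor* of $x'$ in $\tau$ if $x'$ has at most $m$ possible successors in $\tau$ and $s'$ is one of them. The set $\mathrm{Next}(x')$ contains the states that are narrow successors in more than a $1/\ell$ fraction of a batch of tasks. Hence $|\mathrm{Next}(x')|\le m\ell$.

**Finishing the game.** For every state $s$ in the first layer of a segment, there is a goal $\mathrm{Finish}(s)$. Its options are $(x,x')$, where $x$ is a pair at $s$ and $x'$ is a pair in the last layer of the segment. The option works when both of the following are true:

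- $\mathrm{Link}(x,x')$ holds.
- Unless the segment is the last, every possible successor $s'$ of $x'$ lies in $\mathrm{Next}(x')$ and $\mathrm{Finish}(s')$ holds.

To *fill* a list on a batch, the learner makes $\ell$ greedy choices, with repetitions allowed. Each time it adds an option that works in the largest number of tasks in which no earlier listed option works.

> **Algorithm 1: Meta-Training**
>
> For each segment, from the last to the first:
>
> 1. For each interval with $j-i\ge2$, shortest first, draw $b$ fresh tasks and fill the lists of all its Link goals.
> 2. Unless the segment is the last, draw $b$ fresh tasks and compute all its Next sets.
> 3. Draw $b$ fresh tasks and fill the lists of all its Finish goals.
>
> Return the set $\widehat M$ of pairs collected by expanding $\mathrm{Finish}(s_1)$.

Expanding a primitive goal collects nothing. Expanding any other $\mathrm{Link}(x,x')$ collects each listed $w$ and expands $\mathrm{Link}(x,w)$ and $\mathrm{Link}(w,x')$. Expanding $\mathrm{Finish}(s)$ collects $x$ and $x'$ for each listed option, and expands $\mathrm{Link}(x,x')$ and all $\mathrm{Finish}(s')$ with $s'\in\mathrm{Next}(x')$.

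**Theorem 5.1** (subspace identification). *On every $m$-structured distribution with horizon $H$ and $k$ random steps, Algorithm 1 uses $O(Hm^6\epsilon^{-2}\log(N/\epsilon))$ training tasks and $\mathrm{poly}(N,1/\epsilon)$ time. Its output supports a fresh task with probability at least $1-\epsilon$, and*
$$|\widehat M|\le(2\ell)^{3k+\lceil\log H\rceil+1}.$$

A greedy list need not contain the option used by the unknown subspace. However, it rarely fails in a task where that option would have worked. Only $O(m^3)$ such comparisons involve the unknown subspace, so the total error does not depend on $N$.

### 5.2 Meta-Testing

> **Algorithm 2: Meta-Testing**
>
> 1. Allow only the joint actions in $\widehat M$. Treat every state without a pair in $\widehat M$ as a zero-reward sink.
> 2. Run optimistic Q-learning [20] in this restricted game.
> 3. Return the policy of a uniformly chosen episode, extended arbitrarily to the other states.

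The returned policy is a deterministic function of the state, so each agent can execute its own component.

**Theorem 5.2** (exploration during meta-testing). *On every $m$-structured distribution with horizon $H\ge2$ and $k$ random steps, Algorithms 1 and 2 attain suboptimality at most $2\epsilon$ in polynomial time with $(2m/\epsilon)^{O(k+\log H)}$ test episodes. The constant in the exponent is absolute.*

By Theorem 4.2, this exponent is optimal up to a constant factor under rETH whenever $k\ge\log H$.

## 6 Conclusions

In fully observed tabular games, a shared subspace of $m$ pairs can be replaced in polynomial time by one of $(2m/\epsilon)^{O(k+\log H)}$ pairs. Under rETH, the order of this exponent cannot be improved.

The $\log H$ term is proved necessary only for learners that output a subspace. Indeed, a learner can solve the deterministic relay game at test time by reading the cues one by one and replanning. It remains open whether some polynomial-time meta-learner needs only $\mathrm{poly}(m,1/\epsilon)$ episodes on all deterministic $m$-structured distributions.

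# Appendix

## A Proofs

In A.1–A.4, the constraint system comes from Theorem 3.1, $h$ is a constant, and $q$ is sufficiently large. Put
$$\alpha=(\log q)^{-b_0-1},\qquad n=\lceil2\alpha q\rceil,\qquad R=3000h,\qquad K=2^{R+2}h .$$
Each variable is placed in each domain $D_c$ independently with probability $\alpha$. For a set $X$ of cues, let $D_X=\bigcap_{c\in X}D_c$, where $D_\emptyset$ is the set of all variables. A set of cues is *small* if it has at most $q^{0.2}$ elements.

### A.1 Proof of Lemma on Random Domains

**Lemma A.1.** *With probability $1-o(1)$, both of the following hold.*

*(a) Every domain has at most $n$ variables.*

*(b) Let $\mathcal B$ be any family of at least $q^{0.9}$ disjoint sets of one or two variables. There is a small set $Z$ such that, for every set $X$ of at most $K$ cues disjoint from $Z$, the set $D_X$ contains at least $\alpha^{2K}|\mathcal B|/2$ members of $\mathcal B$.*

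*Proof.* By the Chernoff bound, (a) fails with probability at most $hq\,e^{-\alpha q/3}$.

Say that a set $X$ of at most $K$ cues *misses* $\mathcal B$ if $D_X$ contains fewer than $\alpha^{2K}|\mathcal B|/2$ members of $\mathcal B$. The members lie in $D_X$ independently, each with probability at least $\alpha^{2K}$. So $X$ misses $\mathcal B$ with probability at most $\exp(-\alpha^{2K}q^{0.9}/8)$. These events are independent for disjoint sets $X$.

Let $r=\lceil q^{0.15}\rceil$. There are at most $(q+1)^q$ families $\mathcal B$, and at most $(hq+1)^{Kr}$ choices of $r$ sets $X$. The probability that some family is missed by $r$ disjoint sets is therefore at most
$$\exp\big(O(q\log q)-q^{1.05-o(1)}\big)=o(1).$$

Outside this event, take a maximal disjoint collection of sets that miss $\mathcal B$, and let $Z$ be its union. Then $|Z|\le Kr\le q^{0.2}$. By maximality, every set that misses $\mathcal B$ meets $Z$. ∎

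### A.2 Proof of Lemma on Prediction

A *view* is a pair $v=(X,y)$, where $X$ is a set of at most $h$ cues and $y\in\Gamma^{D_X}$ satisfies all constraints contained in $D_X$. We write $X(v)=X$. The view *avoids* a set $Z$ if $X(v)\cap Z=\emptyset$, and *meets* it otherwise.

**Lemma A.2.** *Suppose that the formula is unsatisfiable and Lemma A.1(b) holds. Let $\mathcal V$ be any set of at most $q^{3h}$ views. One can assign to each $v\in\mathcal V$ a set $G(v)$ of at most $\sqrt q$ cues such that, for all distinct compatible $u,v\in\mathcal V$, either $v$ meets $G(u)$ or $u$ meets $G(v)$.*

*Proof.* Join distinct compatible views by an edge, and start with all $G(v)$ empty. Repeat the following operation for as long as possible. Find a non-isolated view $v$ and a cue $c$ that belongs to more than a $q^{-0.4}$ fraction of its current neighbors. Add $c$ to $G(v)$, and delete the edges from $v$ to those neighbors.

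Each addition multiplies the degree of $v$ by less than $1-q^{-0.4}$. Hence
$$|G(v)|\le1+3h\,q^{0.4}\ln q\le\sqrt q .$$
Every deleted edge satisfies the conclusion. We suppose that some edge remains, and construct an assignment that violates fewer than $\gamma q$ constraints.

**Step 1: a random walk.** Let $v_0,v_1,\dots$ be the simple random walk on the remaining graph, with $v_0$ chosen proportionally to degree. It is stationary and reversible. Since the deletion process has stopped, every small $Z$ satisfies
$$\Pr[v_j\text{ meets }Z\mid v_{j-1}]\le q^{-0.2}. \tag{1}$$

Let $f(t)=I(v_0;v_t)$ be the mutual information in nats. It is non-increasing and lies in $[0,3h\ln q]$. So some $t\in\{1,2,4,\dots,2^{R-1}\}$ satisfies
$$f(t)-f(2t)\le\frac{3h\ln q}{R}=\frac{\ln q}{1000}. \tag{2}$$

**Step 2: the endpoints are rarely separable.** Call a pair $(u,v)$ *separable* if there is a small set $Z(u,v)$ such that every walk of length $2t$ from $u$ to $v$ has an interior view that meets it. Choose these sets symmetrically in $u$ and $v$. For all other pairs, put $Z(u,v)=\emptyset$. Define
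$$p_j=\Pr[v_j\text{ meets }Z(v_0,v_{2t})].$$
Reversibility gives $p_j=p_{2t-j}$. Hence $(v_0,v_{2t})$ is separable with probability at most $2\sum_{j=1}^tp_j$.

Fix $1\le j\le t$. Compare the law of $(v_0,v_{j-1},v_j,v_{2t})$ with the law obtained by replacing $v_j$ with an independent step from $v_{j-1}$. By the Markov property, the relative entropy of the first law with respect to the second is
$$I(v_j;v_0,v_{2t}\mid v_{j-1})=I(v_j;v_{2t}\mid v_{j-1})=f(2t-j)-f(2t-j+1).$$
Under the second law, the event defining $p_j$ has probability at most $q^{-0.2}$, by (1). Data processing applied to this event gives
$$0.2\,p_j\ln q-\ln2\le f(2t-j)-f(2t-j+1).$$
Summing over $j$ and using (2), we obtain
$$\Pr[(v_0,v_{2t})\text{ is separable}]\le\frac{10\,\big(f(t)-f(2t)+t\ln2\big)}{\ln q}\le\frac1{10}.$$

**Step 3: a well-connected family.** Given $v_t$, the views $v_0$ and $v_{2t}$ are independent and have the same law $\mu$. Fix a value of $v_t$ for which they are separable with probability at most $1/10$. By (1), a sample from $\mu$ meets any given small set with probability at most $q^{-0.2}$. Let
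$$\mathcal K=\{u:\ \mu\{v:(u,v)\text{ is separable}\}\le1/3\}.$$
Markov's inequality gives $\mu(\mathcal K)\ge0.7$. For every small $Z$, two properties follow.

- (i) Some member of $\mathcal K$ avoids $Z$.
- (ii) Any $u,u'\in\mathcal K$ are joined by a walk of length $4t$ whose interior views avoid $Z$.

Property (i) holds because $0.7>q^{-0.2}$. For (ii), since $2/3+q^{-0.2}<1$, there is a view $v$ avoiding $Z$ such that neither $(u,v)$ nor $(v,u')$ is separable. Each of these pairs is joined by a walk of length $2t$ whose interior avoids $Z$. Concatenate the two walks.

**Step 4: members of $\mathcal K$ nearly agree.** Suppose that $u,u'\in\mathcal K$ disagree on a set $B$ of at least $q^{0.9}$ common variables. Apply Lemma A.1(b) to the singletons of $B$ to obtain $Z$, and take the walk from (ii).

Its interior uses at most $4th\le K$ cues, none of them in $Z$. So some variable of $B$ lies in the domain of every view on the walk. Consecutive views are compatible, so this variable has the same value in $u$ and $u'$, a contradiction. Thus any two members of $\mathcal K$ disagree on fewer than $q^{0.9}$ variables.

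**Step 5: a global assignment.** Choose members of $\mathcal K$ one at a time. A constraint is *covered* once it is contained in the domain of a chosen member.

While more than $\gamma q/2$ constraints are uncovered, we can select at least $\gamma q/(4\Delta)\ge q^{0.9}$ of them with disjoint sets of variables. By Lemma A.1(b) and (i), some member of $\mathcal K$ covers at least $\alpha^{2K}\gamma q/(8\Delta)$ of these, and we choose it. There are at most $\Delta q$ constraints, so the process stops after $r'=(\log q)^{O(1)}$ choices.

Give each variable its value in any chosen member that contains it, or an arbitrary value if there is none. By Step 4, the chosen members conflict on at most $r'^2q^{0.9}$ variables. Every covered constraint that avoids these variables is satisfied. So at most
$$\gamma q/2+\Delta r'^2q^{0.9}<\gamma q$$
constraints are violated. This contradicts Theorem 3.1. ∎

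### A.3 Proof for Theorem 4.1 (subspace size)

Let $\Sigma$ be a set of labels. Let $\rho_{\rm det}(\Sigma)$ be the fraction of cue sequences for which reward 1 can be earned using only labels in $\Sigma$. Let $\rho_{\rm rnd}(\Sigma)$ be the largest probability with which a policy does so in the random variant. Both quantities can be computed in time $\mathrm{poly}(N)$ by dynamic programming, after enumerating the $q^h$ sequences in the first case.

**Lemma A.3.** *Suppose that the formula is unsatisfiable and Lemma A.1(a) and (b) hold. Then every $\Sigma$ satisfies*
$$\rho_{\rm det}(\Sigma)\le|\Sigma|\,q^{-1-J/2}\quad\text{if }h=2^J,$$
$$\rho_{\rm rnd}(\Sigma)\le hq^{-1/2}+|\Sigma|\,q^{-(h+1)/2}.$$

*Proof.* Both bounds are trivial if $|\Sigma|>q^h$. Otherwise, let $\mathcal V$ consist of the views $(X,y|_{D_X})$ with $(c,y)\in\Sigma$, $c\in X$ and $|X|\le h$. Then $|\mathcal V|\le q^h(hq+1)^h\le q^{3h}$. Fix the sets $G(v)$ from Lemma A.2.

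Consider a winning play $(c_1,y_1),\dots,(c_h,y_h)$ within $\Sigma$. For an interval $I$ of stages, put $X_I=\{c_i:i\in I\}$. All $y_i$ with $i\in I$ have the same restriction to $D_{X_I}$, which defines a view $v_I\in\mathcal V$. We use two facts.

- The view $v_I$ is determined by $X_I$ and any one label of the play in $I$.
- If $I$ and $I'$ are adjacent disjoint intervals, then $v_I$ and $v_{I'}$ are distinct and compatible. Indeed, they are restrictions of two consecutive labels.

*Deterministic variant.* Fix a winning play for every sequence that has one. Start with all $2^J$ stages and split them into halves. By Lemma A.2, the halves can be named $I$ and $I'$ so that $X_{I'}$ meets $G(v_I)$. Continue inside $I$ until a single stage $i$ remains.

We count the sequences for which this process ends at a given label $(c_i,y_i)$. The label determines $i$, and hence the nested intervals. Reconstruct the cues from the inside out. Once the cues of the current interval $I$ are known, so is $G(v_I)$. If $|I|=2^j$, the cues of its sibling must meet $G(v_I)$, which leaves at most $\sqrt q\cdot q^{2^j-1}$ choices for them. The number of winning sequences is therefore at most
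$$|\Sigma|\prod_{j=0}^{J-1}q^{2^j-1/2}=|\Sigma|\,q^{h-1-J/2}.$$
Dividing by $q^h$ proves the first bound.

*Random variant.* Fix a deterministic policy attaining $\rho_{\rm rnd}(\Sigma)$. Its label at stage $j$ depends only on $c_1,\dots,c_j$. When that label lies in $\Sigma$, the later cues meet $G(v_{\{j\}})$ with conditional probability at most $q^{-1/2}$. Discard the sequences for which this happens at some $j$. They have total probability at most $hq^{-1/2}$.

On every remaining winning sequence, Lemma A.2 gives $c_j\in G(v_{[j+1,h]})$ for all $j<h$. Starting from the last label and working backward, there are at most $\sqrt q$ choices for each earlier cue. So at most $|\Sigma|q^{(h-1)/2}$ winning sequences remain. Dividing by $q^h$ proves the second bound. ∎

*Proof of Theorem 4.1.* Suppose that the learner exists. Given a formula, apply Theorem 3.1 and choose the game as follows.

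- If $k\le\log H$, use the deterministic variant with $h=2^J$ and $J=\lfloor\log(H-1)\rfloor\ge\log H-1$. Declare any $k$ steps random, since deterministic steps are a special case.
- If $k>\log H$, use the random variant with $h=k$.

Write $\rho$ for the corresponding quantity in Lemma A.3. Draw the domains, and reject if Lemma A.1(a) fails. We have $\log N=O(n+\log q)=O(\nu/\log\nu)$, so in particular $\log N\le q$.

Run the learner with $m=Hq^2$. Reject if it exceeds its time bound or its size bound. Otherwise let $\Sigma$ be the set of labels played by the pairs of $\widehat M$. Since $m\log N\le Hq^3$,
$$|\Sigma|=O\big(q^{(k+\log H)/4}\big).$$
Accept if $\rho(\Sigma)\ge1/4$. The whole procedure takes time $2^{o(\nu)}$.

If the formula is satisfiable, the distribution is $m$-structured and every task has optimal value 1. Given (a), the learner's guarantee yields $\mathbb E\rho(\Sigma)\ge1/2$. We therefore accept with probability at least $1/3-o(1)$.

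If the formula is unsatisfiable, then $|\Sigma|=O(q^{(J+1)/2})$ in the first case and $|\Sigma|=O(q^{k/2})$ in the second. Whenever Lemma A.1 holds, Lemma A.3 gives $\rho(\Sigma)=O(q^{-1/2})$. We therefore accept with probability $o(1)$.

A constant number of repetitions decides 3-SAT with bounded error, contradicting rETH. ∎

### A.4 Proof for Theorem 4.2 (test episodes)

*Proof.* Use the random variant with $h=k$, and add one agent with $q$ actions. A task assigns to every label an independent uniform password in $\{1,\dots,q\}$. A move is now legal only if, in addition, the new agent names the password of the label being played.

If the formula is satisfiable, every task has optimal value 1. Allowing all passwords in the subspace of Section 4 shows that the distribution is $Hq^3$-structured.

Simulate the supposed meta-learner with $m=Hq^3$, stopping it at its time and episode bounds. Let $\Sigma$ be the set of labels it attempts in the test episodes. Since $m\log N\le Hq^4$, we have $|\Sigma|=O(q^{k/2})$.

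Given everything the learner has seen, the passwords outside $\Sigma$ are still independent and uniform. The first time its final policy attempts a label outside $\Sigma$, the move is legal with probability at most $1/q$. Its expected return is therefore at most $\mathbb E\rho_{\rm rnd}(\Sigma)+1/q$.

For a satisfiable formula, this gives $\mathbb E\rho_{\rm rnd}(\Sigma)\ge1/2-1/q$. Hence $\rho_{\rm rnd}(\Sigma)\ge1/4$ with probability at least $1/3-o(1)$. For an unsatisfiable formula, Lemmas A.1 and A.3 give $\rho_{\rm rnd}(\Sigma)=O(q^{-1/2})$ with probability $1-o(1)$. The test from A.3 again decides 3-SAT in time $2^{o(\nu)}$. ∎

### A.5 Proof for Theorem 4.3 (exhaustive search)

*Proof.* Output any set of at most $m$ pairs that supports all $B$ training tasks. One exists by assumption. A set that fails on more than an $\epsilon/2$ fraction of tasks supports all training tasks with probability at most $e^{-\epsilon B/2}$. There are at most $N^m$ nonempty candidates, so such a set is returned with probability at most $\epsilon/2$. The total failure probability is at most $\epsilon$. ∎

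### A.6 Proof for Theorem 5.1 (subspace identification)

*Proof.* **Resources.** There are at most $3H$ batches of $b$ tasks, which gives the stated number of training tasks. Optimal pairs are computed by dynamic programming. There are polynomially many goals and options, and each goal needs to be evaluated only once per task and expanded only once. So the running time is $\mathrm{poly}(N,1/\epsilon)$.

**Size.** Let $u_d$ be the largest number of pairs collected by a Link goal whose bisection has depth at most $d$. Then $u_0=0$ and $u_d\le\ell(1+2u_{d-1})$, so $u_d\le(2\ell)^d-1$. All depths are at most $d_0=\lceil\log H\rceil$.

Let $F_j$ be the largest number of pairs collected by a Finish goal followed by $j$ random steps, with $F_{-1}=0$. Since $m\le\ell$,
$$F_j\le\ell\,(2+u_{d_0}+m\ell F_{j-1})\le(2\ell)^{d_0+1}+\ell^3F_{j-1}.$$
Induction gives $F_k\le(2\ell)^{3k+d_0+1}$.

**Each comparison rarely fails.** Fix a goal and an option $o$. In the goal's batch, there are at most $b/\ell$ tasks in which $o$ works and no listed option works. Otherwise each of the $\ell$ greedy choices would have covered more than $b/\ell$ new tasks, which is impossible.

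Condition on the earlier batches, so that whether an option works is a fixed property of a task. In the current batch there are at most $N^{2\ell+4}$ choices of a goal, a list and an option. By the Chernoff bound, an event of probability greater than $2/\ell$ has empirical frequency at most $1/\ell$ with probability at most $e^{-b/(4\ell)}$. The same bound applies to the at most $N^2$ events used in a batch that defines Next sets.

A union bound over all batches shows that, with probability at least $1-\epsilon/2$ over training, each of the following events has probability at most $2/\ell$ for a fresh task:

1. For a given goal and option, the option works but the goal does not hold.
2. For given $x'$ and $s'\notin\mathrm{Next}(x')$, the state $s'$ is a narrow successor of $x'$.

Assume that training has this property.

**The root goal usually holds.** Let $M$ be a set of at most $m$ pairs that supports every task. Consider only the events above whose pairs lie in $M$ and whose states occur in $M$. There are at most $m^3$ for Link goals, $m^2$ for Finish goals and $m^2$ for Next sets. With probability at least $1-6m^3/\ell\ge1-\epsilon/2$, none of them occurs in the test task $\tau$.

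Fix such a task and an optimal deterministic policy $\pi$ that stays in $M$. Every pair that $\pi$ visits with positive probability is optimal in $\tau$. Let $s$ be a state reached by $\pi$ at the start of a segment $[i_0,j_0]$, and let $x_{i_0},\dots,x_{j_0}$ be the pairs it then uses.

We claim that $\mathrm{Link}(x_i,x_j)$ holds for every interval $[i,j]$ of the bisection. This is immediate for primitive goals. For a longer interval, the middle pair of the trajectory works by induction. The corresponding event of type 1 does not occur, so the goal holds.

We now show that $\mathrm{Finish}(s)$ holds, by backward induction over segments. If the segment is not the last, every possible successor of $x_{j_0}$ is reached by $\pi$ and so occurs in $M$. There are thus at most $m$ successors, and all are narrow. They lie in $\mathrm{Next}(x_{j_0})$ because the events of type 2 do not occur, and their Finish goals hold by induction. Whether or not the segment is the last, the option $(x_{i_0},x_{j_0})$ therefore works, and so $\mathrm{Finish}(s)$ holds. In particular, $\mathrm{Finish}(s_1)$ holds.

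**The root goal implies support.** Choose a working listed option for $\mathrm{Finish}(s_1)$, and recursively for every goal that a chosen option requires. Let $M'\subseteq\widehat M$ be the set of pairs in the chosen options.

The Link goals join the endpoints of each chosen Finish option by a path of optimal pairs in $M'$. At the end of a segment, the Finish goals supply a pair at every possible successor. So $M'$ consists of optimal pairs, contains a pair at $s_1$, and contains a pair at every possible successor of each of its pairs.

A deterministic policy that selects pairs of $M'$ therefore never leaves $M'$. It uses only optimal pairs, so it is optimal. Hence $\widehat M$ supports $\tau$, and the total failure probability is at most $\epsilon$. ∎

### A.7 Proof for Theorem 5.2 (exploration during meta-testing)

*Proof.* Jin et al. [20] prove the following for an episodic MDP with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$. With probability $1-\delta$, optimistic Q-learning has regret $O\big(\sqrt{H^5SAT\log(SAHT/\delta)}\big)$ over $T$ episodes.

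The restricted game has at most $|\widehat M|+1$ states and at most $|\widehat M|$ actions per state. After $\mathrm{poly}(|\widehat M|,H,1/\epsilon)$ episodes, the returned policy is therefore $\epsilon$-optimal in expectation for the restricted game. Rewards are nonnegative, so its value in the real game is at least its restricted value.

If $\widehat M$ supports the test task, the two games have the same optimal value. By Theorem 5.1 this fails with probability at most $\epsilon$, and returns are at most 1. The suboptimality is thus at most $2\epsilon$. The episode bound follows from the size bound in Theorem 5.1 and $H\le m$. The running time is polynomial because $|\widehat M|\le N$. ∎
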